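\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Series-parallel shock models and separable copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marshall copulas, maxmin copulas and their reflections arise from one maximum or minimum of shocks, the common shock being a comonotonic or a countermonotonic pair. We ask whether repeating these operations approximates every bivariate copula. We allow finitely many independent pairs of either kind, and any nesting of maxima and minima in which a shock enters each of two continuously distributed lifetimes at most once. The resulting copulas are nowhere dense. A completely dependent copula is a limit of them if and only if its samples almost surely avoid the rank patterns $2413$ and $3142$. For every limit, a sample of size four forms one of these patterns with probability at most $176(1-\xi)^{2/3}$, where $\xi$ is Chatterjee's rank correlation, and the exponent is optimal. The proof rests on a property that characterizes series-parallel systems among coherent systems. Whenever the components are independent, one can obtain an independent copy of the system lifetime by changing a single component, while preserving the joint distribution of the components.
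\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

By the theorem of Sklar \cite{Skla}, the dependence between two continuously distributed random variables is described by a unique copula. A basic question about any method of constructing copulas is whether it approximates all of them. The shuffles of $M$ do \cite{MiShTa}, although each of them makes one variable a function of the other.

For lifetimes, the usual method is a shock model. Marshall and Olkin \cite{MaOl} exposed two components to individual shocks and to a common one, all exponential, and Marshall \cite{Mars} admitted general distributions. Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} took a maximum in one lifetime and a minimum in the other, which gives maxmin copulas. Reflecting these gives the RMM copulas of Ko\v{s}ir and Omladi\v{c} \cite{KoOm}. Models with dependent shocks and with more shocks appear in \cite{DuOmOrRu,ViOm}. Recently Ko\v{s}ir, Lazi\'{c} and Omladi\v{c} \cite{KoLaOm}, building on Genest et al.\ \cite{GeMeSc}, replaced the common shock by a pair $(Z_1,Z_2)$. The lifetimes $\max\{X,Z_1\}$ and $\max\{Y,Z_2\}$ then have a Marshall copula if the pair is comonotonic, and an RMM copula if it is countermonotonic. Minima with a countermonotonic pair give their new class of SMM copulas.

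This raises a question. \emph{If pairs of both kinds are available, and maxima and minima may be nested to any depth, can every copula be approximated?} With comonotonic pairs alone the answer is plainly no, because increasing functions of independent variables are associated \cite{EsPrWa}; see Kahn \cite{Kahn} and Gladkov \cite{Glad} for finer restrictions on such functions. Countermonotonic pairs remove this obstruction, and they produce many shuffles of $M$. The closest earlier results that we know concern a single common shock: the only singular RMM copula is $W$, and the only singular maxmin copula is $M$ \cite[Proposition 15 and Corollary 16]{KoOm}.

We have two aims. The first is to answer the question for series-parallel systems, in which a shock enters each lifetime at most once. These include everything obtained by repeatedly combining independent models through maxima and minima. Their copulas turn out to be nowhere dense, and we determine exactly which completely dependent copulas lie in the closure. In particular, a shuffle of $M$ does so if and only if its permutation is separable. The obstruction is an inequality that does not depend on the number of shocks or on the depth of nesting, and it needs only the first of the two systems to be series-parallel. The second aim is to present the coupling behind this inequality, which appears to be new and which characterizes series-parallel systems.

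Section \ref{sec:prelim} defines the models and recalls the facts we need. Section \ref{sec:coupling} constructs the coupling, and Section \ref{sec:ineq} derives the inequality. Section \ref{sec:sep} gives shock models for separable shuffles and proves the characterization and the nowhere density.

\section{Preliminaries on shock models, patterns, and complete dependence}\label{sec:prelim}

We write $\II=[0,1]$ and denote the comonotonicity, countermonotonicity and independence copulas by $M$, $W$ and $\Pi$. Limits and closures of copulas refer to uniform convergence, which is equivalent to weak convergence of the corresponding distributions. See \cite{DuSe} for the general theory.

A \emph{series-parallel} (\emph{SP}) \emph{function} on a finite nonempty set $I$ is a map $\Phi:\RR^I\to\RR$ built as follows. If $I=\{i\}$, then $\Phi(z)=z_i$. Otherwise $I$ is split into disjoint nonempty sets $A$ and $B$, and
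\[
 \Phi(z)=\max\{\Phi_A(z),\Phi_B(z)\}\quad\mbox{or}\quad
 \Phi(z)=\min\{\Phi_A(z),\Phi_B(z)\},
\]
where $\Phi_A$ and $\Phi_B$ are SP functions of the subvectors $z_A$ and $z_B$. We always fix one such construction of $\Phi$. The sets occurring in it are called \emph{nodes}. They form a binary tree with root $I$, and each node $N$ carries an SP function $\Phi_N$. A node that is not a singleton is either a \emph{max-node} or a \emph{min-node}.

Let $\omega_1,\ldots,\omega_n$ be independent and uniform on $(0,1)$, and choose signs $\sigma_1,\ldots,\sigma_n\in\{-1,1\}$. The $i$th pair of shocks is
\[
 (Z_i,Z_i')=(\zeta_i(\omega_i),\zeta_i'(\omega_i)),
\]
where the real functions $\zeta_i$ and $\sigma_i\zeta_i'$ are nondecreasing. The pair is thus comonotonic if $\sigma_i=1$ and countermonotonic if $\sigma_i=-1$. Consider the following conditions on random variables $U$ and $V$.
\begin{enumerate}[(P1)]
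 \item Both $U$ and $V$ have continuous distribution functions.
 \item $U=\Phi((Z_i)_{i\in I})$ for an SP function $\Phi$ on some $I\subseteq\{1,\ldots,n\}$.
 \item $V=\Psi((Z'_i)_{i\in I'})$ for an SP function $\Psi$ on some $I'\subseteq\{1,\ldots,n\}$.
 \item $V$ is a Borel function of $(\omega_1,\ldots,\omega_n)$ that is nondecreasing in each $\sigma_i\omega_i$.
\end{enumerate}
Under (P1)--(P3) we call $(U,V)$ an \emph{SP model} and its copula an \emph{SP copula}. The trees of $\Phi$ and $\Psi$ may be unrelated, and an index lying in just one of $I$, $I'$ represents an individual shock. Let $\cS$ be the set of all SP copulas. Let $\cS_1\supseteq\cS$ be the set of copulas obtained under (P1), (P2) and (P4), where the second lifetime may be that of any coherent system.

Nondecreasing maps commute with maxima and minima, so the margins of a model can be made uniform on any given intervals. The models listed in the Introduction that use one common shock or pair and independent individual shocks are SP models whenever their margins are continuous. In particular, $M,W,\Pi\in\cS$. Maxima of comonotonic pairs give the copulas $\prod_i\min\{u^{a_i},v^{b_i}\}$ with $a_i,b_i>0$ and $\sum a_i=\sum b_i=1$. Hence $\overline{\cS}$ also contains all extreme-value copulas.

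The \emph{pattern} of $m$ points in the plane with no tied coordinates is the permutation $\pi$ in which $\pi(k)$ is the vertical rank of the $k$th point from the left. A permutation is \emph{separable} if no four of its entries form the pattern $2413$ or $3142$. Every separable permutation of length at least two splits into a nonempty initial and a nonempty final segment, one lying entirely below the other \cite{BoBuLu}.

For an independent sample $(U_j,V_j)$, $j=1,\ldots,4$, from a copula $C$, let $\cE$ be the event that $U_1<U_2<U_3<U_4$ and
\begin{equation}\label{eq:patterns}
 V_3<V_1<V_4<V_2\quad\mbox{or}\quad V_2<V_4<V_1<V_3 .
\end{equation}
Then
\[
 s(C)=24\,\PP[\cE]
\]
is the probability that the sample has pattern $2413$ or $3142$. For instance, $s(\Pi)=1/12$. We call $C$ \emph{separable} if $s(C)=0$. Pattern probabilities come from the theory of permutation limits \cite{HoKoMoRaSa}, and the Brownian limit of separable permutations \cite{BaBoFeGePi} gives separable copulas of fractal type.

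The rank correlation of Dette, Siburg and Stoimenov \cite{DeSiSt} and Chatterjee \cite{Chat} is
\[
 \xi(C)=6\int_0^1\!\!\int_0^1(\partial_1C(u,t))^2\,du\,dt-2 .
\]
It equals $1$ if and only if $C$ is \emph{completely dependent}, that is, $V$ is almost surely a function of $U$ when $(U,V)\sim C$. We need a weighted version. Let $\nu$ be a finite Borel measure on $\II$ and put $h(v)=\nu([0,v))$. Let $V^*$ be a conditionally independent copy of $V$ given $U$, and define
\[
 \Delta_\nu(C)=\EE|h(V)-h(V^*)|,\qquad
 \Gamma_\nu(C)=\EE\Big[\one_{\cE}\min_{j<k}|h(V_j)-h(V_k)|\Big].
\]

\begin{lemma}\label{le:cont}
The functionals $s$ and $\Gamma_\nu$ are continuous on the set of copulas, and $\Delta_\nu$ is upper semicontinuous. For Lebesgue measure $\lambda$ we have $\Delta_\lambda=(1-\xi)/3$.
\end{lemma}

\begin{proof}
The integrands defining $s$ and $\Gamma_\nu$ are bounded. They are continuous except where two sample points have a tied coordinate or some $V_j$ is an atom of $\nu$. This set is null for every copula, so continuity follows from weak convergence. Next,
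\[
 |h(V)-h(V^*)|=\int|\one_{\{V>t\}}-\one_{\{V^*>t\}}|\,\nu(dt),
\]
and $\PP[V\leqslant t\mid U=u]=\partial_1C(u,t)$ for almost all $u$. Therefore
\[
 \Delta_\nu(C)=2\int\Big(t-\int_0^1(\partial_1C(u,t))^2\,du\Big)\nu(dt),
\]
which gives the formula for $\Delta_\lambda$. If $C_m\to C$, then for each $t$ the functions $\partial_1C_m(\cdot,t)$ converge weakly in $L^2(\II)$ to $\partial_1C(\cdot,t)$. The norm is weakly lower semicontinuous, and Fatou's lemma finishes the proof.
\end{proof}

\section{Stochastic model for resampling a series-parallel system}\label{sec:coupling}

Let $\Phi$ be an SP function on $I$ and let $x,y\in\RR^I$. We define the \emph{path} of $(x,y)$ by descending from the root. At a node with children $A$ and $B$ we inspect the four numbers
\[
 \Phi_A(x),\quad\Phi_A(y),\quad\Phi_B(x),\quad\Phi_B(y).
\]
At a max-node we move to the child that has the largest of them, and at a min-node to the child that has the smallest. Ties are resolved in favour of the first child $A$. The path ends in a singleton, whose element we denote by $K(x,y)$. Note that $K(x,y)=K(y,x)$. This descent is a real-valued version of the protocol of Karchmer and Wigderson \cite{KaWi} for monotone Boolean formulas.

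\begin{theorem}\label{thm:coupling}
Let $\Phi$ be an SP function on $I$, let $\mu$ be a product distribution on $\RR^I$, and let $Z,\widetilde Z$ be independent with distribution $\mu$. Then there exist random vectors $X,Y$ and a random index $J\in I$ such that
\begin{enumerate}[(a)]
 \item $X$ has distribution $\mu$, and $(X,Y,J)$ has the same distribution as $(Y,X,J)$;
 \item $X_i=Y_i$ for all $i\neq J$;
 \item $(\Phi(X),\Phi(Y),J)$ is distributed as $(\Phi(Z),\Phi(\widetilde Z),K(Z,\widetilde Z))$.
\end{enumerate}
In particular, $\Phi(X)$ and $\Phi(Y)$ are independent.
\end{theorem}

\begin{proof}
We use induction on $|I|$. For a singleton take $(X,Y)=(Z,\widetilde Z)$. Otherwise we may assume that $\Phi=\Phi_A\vee\Phi_B$, where $\vee$ denotes the maximum, since the other case follows by reversing the order of $\RR$.

Take independent triples $(X_A,Y_A,J_A)$ and $(X_B,Y_B,J_B)$ for the two children, and put
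\[
 a=\Phi_A(X_A),\quad a'=\Phi_A(Y_A),\quad b=\Phi_B(X_B),\quad b'=\Phi_B(Y_B).
\]
Let $F=\{a\vee a'\geqslant b\vee b'\}$. Define $X=(X_A,X_B)$ and
\[
 (Y,J)=\begin{cases}
  ((Y_A,X_B),J_A), & \mbox{on } F,\\
  ((X_A,Y_B),J_B), & \mbox{otherwise.}
 \end{cases}
\]
Then $X$ has distribution $\mu$, and \emph{(b)} holds. Each of the exchanges $X_A\leftrightarrow Y_A$ and $X_B\leftrightarrow Y_B$ preserves the joint distribution of the two triples and leaves $F$ invariant. Performing the first on $F$ and the second off $F$ therefore preserves the distribution as well. This operation turns $(X,Y,J)$ into $(Y,X,J)$, which proves \emph{(a)}.

By the induction hypothesis and the definition of $K$, the second triple in \emph{(c)} is distributed as
\begin{equation}\label{eq:target}
 (a\vee b,\ a'\vee b',\ J).
\end{equation}
On $F$, the first triple in \emph{(c)} equals
\begin{equation}\label{eq:actual}
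 (a\vee b,\ a'\vee b,\ J_A).
\end{equation}
On $F\cap\{a\leqslant a'\}$ we have $a'\geqslant b\vee b'$, so \eqref{eq:target} and \eqref{eq:actual} coincide. On $F\cap\{a>a'\}$ they equal $(a,a'\vee b',J_A)$ and $(a,a'\vee b,J_A)$. The exchange $X_B\leftrightarrow Y_B$ preserves this event and carries one of these triples to the other. Hence the two triples have the same distribution on $F$. Off $F$ the same argument applies with the roles of $A$ and $B$ interchanged.
\end{proof}

No other coherent system has this property. Recall that the lifetime of a coherent system is
\[
 \Phi(z)=\max_P\min_{i\in P}z_i=\min_Q\max_{i\in Q}z_i,
\]
where $P$ runs over the minimal path sets and $Q$ over the minimal cut sets. Every $P$ meets every $Q$. By a theorem of Gurvich \cite{Gurv}, see also \cite{KaLiNeSaWi}, $\Phi$ is an SP function if and only if $|P\cap Q|=1$ for all such $P$ and $Q$.

\begin{proposition}\label{pr:converse}
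Let $\Phi$ be the lifetime of a coherent system. Suppose that for every product distribution $\mu$ there are vectors $X,Y$, each with distribution $\mu$, which differ in at most one coordinate and for which $\Phi(X)$ and $\Phi(Y)$ are independent. Then $\Phi$ is an SP function.
\end{proposition}

\begin{proof}
Otherwise choose $P$ and $Q$ with $|P\cap Q|\geqslant2$. Let $Z_i$ equal $1$ on $P\setminus Q$, equal $-1$ on $Q\setminus P$, and equal $0$ outside $P\cup Q$. On $P\cap Q$ let the $Z_i$ be independent fair signs. By minimality of $P$, we have $\Phi(Z)=1$ exactly when all these signs are positive. By minimality of $Q$, we have $\Phi(Z)=-1$ exactly when all are negative. For this distribution, independence gives $\PP[\Phi(X)=1,\Phi(Y)=-1]>0$. On that event $X$ and $Y$ almost surely differ in at least two coordinates, a contradiction.
\end{proof}

\section{An inequality for SP copulas}\label{sec:ineq}

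The idea is as follows. If $V$ is nearly a function of $U$, then by Theorem \ref{thm:coupling} the sign $\sigma_K$ predicts whether two observations are concordant. The next two lemmas show that these predictions cannot all be right on the patterns \eqref{eq:patterns}.

In both lemmas we consider only tuples of vectors whose entries are all distinct. At a node $N$ with two children there is then exactly one child $A$ with $\Phi_N(x)=\Phi_A(x)$, and we say that $x$ \emph{selects} $A$. If $\Phi(x)<\Phi(y)$, then by induction $\Phi_N(x)<\Phi_N(y)$ at every node $N$ of the path of $(x,y)$. Consequently, this path follows the child selected by $y$ at max-nodes, and the child selected by $x$ at min-nodes.

We define a map $T^+$ on triples $(w,x,y)$ of vectors. Suppose that $\Phi(x)<\Phi(y)$, and that the path of $(x,y)$ contains a max-node at which $x$ and $y$ select different children. Let $N$ be the first such node, and let $y$ select $A$ and $x$ select $B$ there. If $\Phi_A(w)<\Phi_B(x)$, then $T^+$ interchanges the subvectors $w_A$ and $x_A$. In all other cases $T^+$ changes nothing. The map $T^-$ is defined in the same way, with min-nodes in place of max-nodes and both inequalities reversed.

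\begin{lemma}\label{le:swap}
The maps $T^+$ and $T^-$ leave $y$ and $\Phi(x)$ unchanged. If $\mu$ is a product of atomless distributions, then they preserve $\mu\otimes\mu\otimes\mu$.
\end{lemma}

\begin{proof}
It suffices to treat $T^+$. For a child $A$ of a max-node $N$, let $D_A$ be the set of triples on which $T^+$ interchanges $w_A$ and $x_A$. Take $(w,x,y)\in D_A$ and denote its image by $(\widehat w,\widehat x,y)$. Both $\Phi_A(w)$ and $\Phi_A(x)$ are smaller than $\Phi_B(x)$. Hence $\widehat x$ selects $B$ at $N$, and
\[
 \Phi_N(\widehat x)=\Phi_N(x),\qquad \Phi_A(\widehat w)<\Phi_B(\widehat x).
\]
It follows that $x$ and $\widehat x$ have the same value at every node that contains $N$ or is disjoint from $N$. In particular, $\Phi(\widehat x)=\Phi(x)$, and neither the path down to $N$ nor the selections along it have changed. So $(\widehat w,\widehat x,y)\in D_A$.

The interchange of $w_A$ and $x_A$ is a measure-preserving involution, and we have shown that it leaves $D_A$ invariant. The sets $D_A$ are disjoint and $T^+$ is the identity outside their union, so $T^+$ preserves the measure.
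\end{proof}

Given vectors $z^1,\ldots,z^4$ and $j\in\{2,3\}$, let $z^{j,+}$ be the middle vector of $T^+(z^{j-1},z^j,z^4)$. Let $z^{j,-}$ be the middle vector of $T^-(z^{j+1},z^j,z^1)$.

\begin{lemma}\label{le:four}
If $\Phi(z^1)<\Phi(z^2)<\Phi(z^3)<\Phi(z^4)$, then at least one of the following holds:
\begin{enumerate}[(a)]
 \item $K(z^1,z^4)=K(z^2,z^4)$;
 \item $K(z^{j,+},z^4)=K(z^{j-1},z^4)$ for some $j\in\{2,3\}$;
 \item $K(z^1,z^{j,-})=K(z^1,z^{j+1})$ for some $j\in\{2,3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We walk down from the root. At a max-node we move to a child if $z^2,z^3,z^4$ all select it. At a min-node we move to a child if $z^1,z^2,z^3$ all select it. Otherwise we stop. A step of the first kind can only lower the smallest of the four values, and a step of the second kind can only raise the largest. So the order of the four values is preserved, and the paths of all six pairs follow the walk. If the walk reaches a singleton, then \emph{(a)} holds.

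Suppose it stops at a max-node $N$. Let $z^4$ select the child $A$. Then some $z^j$ with $j\in\{2,3\}$ selects the other child $B$. At every earlier max-node $z^j$ and $z^4$ selected the same child, so $N$ is the node in the definition of $T^+(z^{j-1},z^j,z^4)$. Moreover,
\[
 \Phi_A(z^{j-1})\leqslant\Phi_N(z^{j-1})<\Phi_N(z^j)=\Phi_B(z^j).
\]
The interchange therefore takes place, and $z^{j,+}_A=z^{j-1}_A$. By the proof of Lemma \ref{le:swap}, the path of $(z^{j,+},z^4)$ reaches $N$ and enters $A$. So does the path of $(z^{j-1},z^4)$. The two pairs agree on $A$, and \emph{(b)} follows. If the walk stops at a min-node, the same argument with the order reversed gives \emph{(c)}.
\end{proof}

\begin{proposition}\label{pr:key}
For every $C\in\overline{\cS_1}$ and every finite Borel measure $\nu$ on $\II$ we have
\[
 \Gamma_\nu(C)\leqslant7\,\Delta_\nu(C).
\]
\end{proposition}

\begin{proof}
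By Lemma \ref{le:cont} the inequality passes to limits, so let $C\in\cS_1$. Replacing each $\zeta_i(t)$ by $\zeta_i(t)+\varepsilon t$ changes $U$ by at most $\varepsilon$. It also makes every $Z_i$ atomless, so the new $U$ is atomless too. The resulting copulas tend to $C$ as $\varepsilon\downarrow0$. We may thus assume that all $\zeta_i$ are strictly increasing, and also that $V$ is uniform on $\II$.

Let $\mu$ be the distribution of $Z=(Z_i)_{i\in I}$. We can now write
\[
 h(V)=g(Z,R),\qquad R=(\omega_i)_{i\notin I},
\]
where $g$ is nondecreasing in each $\sigma_iZ_i$. Let $q(u,\cdot)$ be the conditional quantile function of $V$ given $U=u$. Take vectors $Z^1,\ldots,Z^4$ with distribution $\mu$ and uniform variables $\Theta_1,\ldots,\Theta_4$, all independent, and put
\[
 U_j=\Phi(Z^j),\qquad V_j=q(U_j,\Theta_j),\qquad H_j=h(V_j).
\]
The pairs $(U_j,V_j)$ are independent copies of $(U,V)$. Since $U$ is continuously distributed, we may compute $\Gamma_\nu$ and $\Delta_\nu$ without transforming it to a uniform variable. Define
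\[
 d(x,\alpha;y,\beta)=\one_{\{\Phi(x)<\Phi(y)\}}\big(\sigma_{K(x,y)}(\alpha-\beta)\big)_+ ,
\]
where $t_+=\max\{t,0\}$. We first show that
\begin{equation}\label{eq:defect}
 \EE\,d(Z^1,H_1;Z^2,H_2)\leqslant\Delta_\nu(C).
\end{equation}

Take $(X,Y,J)$ from Theorem \ref{thm:coupling}, with this triple, $R$, $\Theta_1$ and $\Theta_2$ independent. Put $H_X=h(q(\Phi(X),\Theta_1))$ and $H_Y=h(q(\Phi(Y),\Theta_2))$. By part \emph{(c)} of that theorem, the left side of \eqref{eq:defect} equals
\[
 \EE\Big[\one_{\{\Phi(X)<\Phi(Y)\}}\big(\sigma_J(H_X-H_Y)\big)_+\Big].
\]
If $\Phi(X)<\Phi(Y)$, then $X_J<Y_J$ by part \emph{(b)}, and so $\sigma_J(g(X,R)-g(Y,R))\leqslant0$. The last expectation is therefore at most
\[
 \EE\Big[\one_{\{\Phi(X)<\Phi(Y)\}}\big(|H_X-g(X,R)|+|H_Y-g(Y,R)|\big)\Big].
\]
By the symmetry in part \emph{(a)}, this is at most $\EE|H_X-g(X,R)|=\Delta_\nu(C)$, which proves \eqref{eq:defect}.

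Now consider the seven random variables
\[
\begin{gathered}
 d(Z^1,H_1;Z^4,H_4),\quad d(Z^2,H_2;Z^4,H_4),\quad d(Z^1,H_1;Z^3,H_3),\\
 d(Z^{j,+},H_j;Z^4,H_4),\quad d(Z^1,H_1;Z^{j,-},H_j)\qquad(j=2,3).
\end{gathered}
\]
By Lemma \ref{le:swap}, each of the seven pairs of vectors has distribution $\mu\otimes\mu$, and $H_j=h(q(\Phi(Z^{j,\pm}),\Theta_j))$. All the vectors are independent of the $\Theta_j$. So each of the seven variables has the expectation estimated in \eqref{eq:defect}.

On $\cE$ we see from \eqref{eq:patterns} that, for $j=2,3$, the number $H_4$ lies between $H_{j-1}$ and $H_j$, while $H_1$ lies between $H_j$ and $H_{j+1}$. Hence, in each case of Lemma \ref{le:four}, two of the seven variables have the same sign $\sigma_K$, while their differences $\alpha-\beta$ lie on opposite sides of zero. One of these two is then at least $\min_{j<k}|H_j-H_k|$. All seven are nonnegative, so summing and taking expectations completes the proof.
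\end{proof}

To pass from $\Gamma_\lambda$ to $s$ we need to know that the four points are not usually close in height. This is true for all copulas.

\begin{lemma}\label{le:gap}
For every copula $C$, with $p=s(C)/24$, we have
\[
 \Gamma_\lambda(C)\geqslant\frac{p^{3/2}}{6\sqrt2}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be one of the two patterns, let $\cE_\pi$ be the corresponding part of $\cE$, and put $p_\pi=\PP[\cE_\pi]$. Fix $j,k$ with $\pi(k)=\pi(j)+1$. In both patterns this forces $|j-k|\geqslant2$.

Condition on the other two sample points, and let $\widehat p$ be the conditional probability of $\cE_\pi$. It is zero unless these points are in the relative position required by $\pi$, an event of probability at most $1/2$. Suppose that they are. One of their indices lies between $j$ and $k$, so $\cE_\pi$ takes the form
\[
 U_j\in L,\quad U_k\in L',\quad V_j,V_k\in L'',\quad V_j<V_k,
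\]
with intervals $L,L',L''$ determined by the two fixed points. Since the second margin is uniform, the measures
\[
 \PP[U_j\in L,\ V_j\in L''\cap\cdot\,]\quad\mbox{and}\quad
 \PP[U_k\in L',\ V_k\in L''\cap\cdot\,]
\]
have densities $f_1,f_2:\RR\to\II$. For $t\geqslant0$ put $r_t(v)=f_1(v)f_2(v+t)$. Then
\[
\begin{split}
 \widehat p&\geqslant\iint_{v<v'}f_1(v)f_2(v'+t)\,dv\,dv'\\
 &\geqslant\iint_{v<v'}r_t(v)r_t(v')\,dv\,dv'=\frac12\Big(\int r_t(v)\,dv\Big)^2 .
\end{split}
\]
The conditional probability of $\cE_\pi\cap\{V_k-V_j\leqslant\eta\}$ is $\int_0^\eta\!\int r_t(v)\,dv\,dt$, and so it is at most $\eta\sqrt{2\widehat p}$. As $\PP[\widehat p>0]\leqslant1/2$, the Cauchy--Schwarz inequality gives
\[
 \PP[\cE_\pi,\ V_k-V_j\leqslant\eta]\leqslant\eta\sqrt{p_\pi}.
\]
Let $G$ be the smallest distance between two of $V_1,\ldots,V_4$. Summing over the three pairs $(j,k)$ and the two patterns, we get $\PP[\cE,G\leqslant\eta]\leqslant3\eta\sqrt{2p}$. Therefore
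\[
 \Gamma_\lambda(C)=\int_0^\infty\PP[\cE,G>\eta]\,d\eta
 \geqslant\int_0^\infty\big(p-3\eta\sqrt{2p}\big)_+\,d\eta=\frac{p^{3/2}}{6\sqrt2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ineq}
Every $C\in\overline{\cS_1}$, and in particular every limit of SP copulas, satisfies
\[
 s(C)\leqslant176\,(1-\xi(C))^{2/3}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{le:gap}, Proposition \ref{pr:key} and Lemma \ref{le:cont} give $p^{3/2}\leqslant14\sqrt2\,(1-\xi(C))$. Now use $s(C)=24p$ and $24\cdot392^{1/3}<176$.
\end{proof}

We have not tried to optimize the constant, and the bound is informative only for $\xi$ close to $1$. The exponent cannot be improved, even with three pairs of shocks.

\begin{example}\label{ex:sharp}
Let $0<\delta<1$. Let $\omega_1,\omega_2$ be uniform on $(0,1)$ and let $S$ be uniform on $\{0,2\}$, all independent. The copula $C_\delta$ of
\[
\begin{split}
 U&=\max\{\omega_1,\min\{S,1+\omega_2\}\},\\
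 V&=\max\{1-\omega_1,\min\{S,2-\delta-\omega_2\}\}
\end{split}
\]
is an SP copula with
\[
 1-\xi(C_\delta)\leqslant\tfrac32\delta^3\quad\mbox{and}\quad
 s(C_\delta)\geqslant\tfrac38\delta^2(1-\delta)^3 .
\]
So no bound $s\leqslant c(1-\xi)^\alpha$ with $\alpha>2/3$ holds on $\cS$.
\end{example}

\begin{proof}
Conditions (P1)--(P3) are clear. We have $V=1-U$ when $U<1$, and $V=3-\delta-U$ when $U>1$, except on the event $\{S=2,\ \omega_2-\omega_1>1-\delta\}$. That event has probability $\delta^2/4$, so $\PP[V\neq V^*]\leqslant\delta^2/2$. If $V\neq V^*$, then both lie in the interval $(1-\delta,1)$, to which the distribution $F_V$ of $V$ assigns mass $\delta$. Thus
\[
 1-\xi(C_\delta)=3\,\EE|F_V(V)-F_V(V^*)|\leqslant\tfrac32\delta^3.
\]
Next, take one observation from each of the events
\[
\begin{gathered}
 \{S=0,\ \omega_1<\delta/2\},\qquad\{S=0,\ \omega_1>\delta\},\\
 \{S=2,\ \omega_2<1-\delta\},\qquad\{S=2,\ \omega_2>1-\delta/2,\ \omega_1>\delta\}.
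\end{gathered}
\]
Their first coordinates increase in this order, and their pattern is $3142$. The product of the four probabilities is $\delta^2(1-\delta)^3/64$, which gives the bound on $s(C_\delta)$.
\end{proof}

\section{Shock model for separable copulas}\label{sec:sep}

Let $\pi$ be a permutation of length $m$, and let $w_1,\ldots,w_m$ be positive weights with sum $1$. Divide the first axis of $\II^2$ into consecutive intervals $L_1,\ldots,L_m$ of these lengths. Divide the second axis into intervals $L'_1,\ldots,L'_m$, where $L'_k$ has length $w_k$ and is the $\pi(k)$th from the bottom. For copulas $C_1,\ldots,C_m$ we denote by $\pi[C_1,\ldots,C_m]$ the copula that puts a rescaled copy of $C_k$, with mass $w_k$, on each square $L_k\times L'_k$. The shuffles of $M$ are the copulas of this form with all $C_k\in\{M,W\}$.

\begin{theorem}\label{thm:blocks}
Let $C=\pi[C_1,\ldots,C_m]$, with arbitrary positive weights.
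\begin{enumerate}[(a)]
 \item If $\pi$ is separable and $C_1,\ldots,C_m\in\cS$, then $C\in\cS$.
 \item If $\pi$ is not separable, then $C\notin\overline{\cS_1}$, whatever $C_1,\ldots,C_m$ are.
\end{enumerate}
In particular, a shuffle of $M$ is an SP copula if its permutation is separable, and otherwise it is not even a limit of SP copulas.
\end{theorem}

\begin{proof}
\emph{(a)} By the splitting property of separable permutations and induction, it suffices to treat $m=2$. For $k=1,2$ take independent SP models $(U_k,V_k)$ with copula $C_k$ and with margins uniform on $L_k$ and $L'_k$. Let $S$ be independent of them, with $\PP[S=0]=w_1$ and $\PP[S=1]=w_2$. Put $U=\max\{U_1,\min\{S,U_2\}\}$ and
\[
 V=\begin{cases}
  \max\{V_1,\min\{S,V_2\}\}, & \mbox{if } \pi=12,\\
  \max\{V_2,\min\{1-S,V_1\}\}, & \mbox{if } \pi=21.
 \end{cases}
\]
This is an SP model, whose additional pair is comonotonic in the first case and countermonotonic in the second. It equals $(U_1,V_1)$ when $S=0$ and $(U_2,V_2)$ when $S=1$, so its copula is $C$.

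\emph{(b)} Let $\nu$ put unit mass at each of the $m-1$ division points of the second axis. For $(U,V)\sim C$ we have $h(V)=\pi(k)-1$ almost surely on $\{U\in L_k\}$, and so $\Delta_\nu(C)=0$. Some four of the squares form the pattern $2413$ or $3142$. With positive probability the four sample points fall into these squares from left to right. Then $\cE$ occurs and the numbers $h(V_j)$ are distinct integers. Hence $\Gamma_\nu(C)>0$, and Proposition \ref{pr:key} shows that $C\notin\overline{\cS_1}$.
\end{proof}

The obstruction is thus not confined to singular copulas. For instance, the absolutely continuous copula $2413[\Pi,\Pi,\Pi,\Pi]$ has positive distance from $\cS_1$.

In the next two proofs we use a standard approximation. Let $\pi_m$ be the pattern of the first $m$ points of an independent sequence drawn from a copula $C$. The shuffle $\pi_m[M,\ldots,M]$ with equal weights agrees with the empirical copula on the grid of mesh $1/m$. By consistency of the empirical copula,
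\begin{equation}\label{eq:empirical}
 \pi_m[M,\ldots,M]\longrightarrow C\quad\mbox{almost surely.}
\end{equation}

\begin{theorem}\label{thm:char}
For a copula $C$ the following statements are equivalent.
\begin{enumerate}[(a)]
 \item $C$ is separable.
 \item $C$ is a limit of shuffles of $M$ that are SP copulas.
 \item $C$ is a limit of copulas $C_m\in\overline{\cS_1}$ with $\xi(C_m)\to1$.
\end{enumerate}
In particular, a completely dependent copula lies in $\overline{\cS}$ if and only if it is separable, and the same holds for $\overline{\cS_1}$.
\end{theorem}

\begin{proof}
If \emph{(a)} holds, then almost surely every $\pi_m$ is separable, so \emph{(b)} follows from \eqref{eq:empirical} and Theorem \ref{thm:blocks}\emph{(a)}. Shuffles of $M$ have $\xi=1$, so \emph{(b)} implies \emph{(c)}. Under \emph{(c)}, Lemma \ref{le:cont} and Theorem \ref{thm:ineq} give $s(C)=\lim s(C_m)=0$.

For the last claim, a completely dependent $C\in\overline{\cS_1}$ satisfies \emph{(c)} with $C_m=C$. Conversely, every separable copula lies in $\overline{\cS}\subseteq\overline{\cS_1}$ by \emph{(b)}.
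\end{proof}

\begin{theorem}\label{thm:nowhere}
The sets $\cS$ and $\cS_1$ are nowhere dense in the set of all bivariate copulas.
\end{theorem}

\begin{proof}
Given a copula $C$, fix a sequence $\pi_m$ for which \eqref{eq:empirical} holds. Append the entries $m+2,m+4,m+1,m+3$ to $\pi_m$. The corresponding shuffle with equal weights is an ordinal sum in which the old shuffle has weight $m/(m+4)$, so it also tends to $C$. By Theorem \ref{thm:blocks}\emph{(b)} it lies outside $\overline{\cS_1}$. Hence this closed set has empty interior.
\end{proof}

\begin{remark}
B\"ucher and Dette \cite{BuDe} deduce from the density of shuffles that, at every sample size, a rank test of independence has trivial worst-case power against the alternative $\xi=1$. This does not happen when the alternatives are restricted to $\overline{\cS_1}$. Reject independence when the pattern of a sample of size $m$ is separable. By Theorem \ref{thm:char}, this test has power one against every completely dependent copula in $\overline{\cS_1}$. Its size is at most $8^m/m!$, because a separable permutation is determined by a binary tree with $m$ leaves and a sign at each inner vertex.
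\end{remark}

Our last example shows that the series-parallel assumption cannot be dropped from both systems.

\begin{example}
If a shock may enter each lifetime twice, then the shuffle $2413[M,M,M,M]$ with equal weights has a shock model.
\end{example}

\begin{proof}
For $a,b\in\{0,1\}$ and $0<x_1<\cdots<x_4<1$ we have
\[
\begin{split}
 \Lambda(a,b,x)&:=\max\{x_1,\min\{a,x_2\},\min\{b,x_3\},\min\{a,b,x_4\}\}\\
 &\phantom{:}=x_{1+a+2b}.
\end{split}
\]
Let $\pi=2413$. Take $S_1,S_2$ uniform on $\{0,1\}$ and $X_k$ uniform on $((k-1)/4,k/4)$ for $k=1,\ldots,4$, all independent. Put $Y_{\pi(k)}=X_k+(\pi(k)-k)/4$. The pairs $(X_k,Y_{\pi(k)})$ and $(S_1,S_1)$ are comonotonic, and $(S_2,1-S_2)$ is countermonotonic. Define
\[
 U=\Lambda(S_1,S_2,X),\qquad V=\Lambda(1-S_2,S_1,Y).
\]
The index $k=1+S_1+2S_2$ is uniform on $\{1,2,3,4\}$ and satisfies $\pi(k)=1+(1-S_2)+2S_1$. So $(U,V)=(X_k,Y_{\pi(k)})$, which has the required copula.
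\end{proof}

Theorem \ref{thm:char} shows that $\overline{\cS}$ and $\overline{\cS_1}$ contain the same completely dependent copulas. We have not described either closure in full, and we do not know whether they are equal.

\end{document}
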